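# A UNIVERSALITY THEOREM FOR THE AUGMENTED LAGRANGE METHOD UNDER WELL-POSED SECOND-ORDER CONE COUPLED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study monotone variational inequalities with symmetric, cone-convex $C^1$ coupled constraints when Lagrange multipliers may not exist. Consider any family of such constraints that are well posed, meaning that strongly monotone affine problems have unique solutions. Every feasible system of ordinary $C^1$ convex constraints can be written in this form. Suppose that some method, reading the data with finite but arbitrary accuracy, produces a bounded sequence with a solution among its cluster points on every solvable smooth convex program with these constraints and one additional free variable. We prove that the proximal augmented Lagrange method then converges on every solvable continuous monotone problem with these constraints. Its penalties increase, and they depend only on the same information about the constraint. Both properties are equivalent to one constraint qualification, a nonlinear form of the existence of multipliers. Well-posedness cannot be omitted: some family of solvable problems with smooth symmetric couplings in three variables, satisfying the same convexity assumptions, has no Borel choice of solutions.

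**Key words:** *coupled constraints, second-order cone, augmented Lagrange method, constraint qualification, universality*

**Mathematics Subject Classification:** *47J20, 65K15, 90C25*

## 1 Introduction

The second-order cone coupled constrained variational inequality (SOCCCVI) problem asks for a point $x^*\in C(x^*)$ such that

$$\langle F(x^*),y-x^*\rangle\ge0,\qquad\forall y\in C(x^*),\tag{1.1}$$

where

$$C(x)=\{y\in\Omega:-g(x,y)\in\mathcal K\}.$$

Here $\Omega\subseteq\mathbb R^n$ is closed and convex, $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, and $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$. The cone $\mathcal K\subseteq\mathbb R^m$ is a product of second-order cones $\mathcal K^r=\{(z_1;\bar z)\in\mathbb R^r:z_1\ge\|\bar z\|\}$. Factors with $r=1$ give scalar inequalities.

Constraints that move with the solution describe budgets in markets and shared resources in games. Antipin [3] showed how to treat them when $g$ is symmetric and convex on the diagonal. Wang, Wang, Sun, Sun and Yuan [15] carried his augmented Lagrange method over to second-order cones. Their Theorem 4.1 asserts that the iterates converge as soon as (1.1) has a solution. Its proof needs convexity with respect to $\mathcal K$, and it starts from a saddle point of the Lagrange function. A solution need not have a multiplier, and Example 5.3 below shows that the assertion can then fail.

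That assertion nevertheless describes what one wants from a method. For which constraints can solvability alone guarantee convergence? Could another method give this guarantee where the augmented Lagrange method cannot?

Earlier work gives sufficient conditions for particular methods. Rockafellar [13] proved convergence of the proximal method of multipliers when a saddle point exists. Kanzow and Steck [9] analyzed cluster points for quasi-variational inequalities. Without multipliers, primal convergence results for convex programs are known under level-boundedness or strong convexity [2, 11]. Attouch, Czarnecki and Peypouquet [4] analyzed proximal penalty schemes under a summability condition linking the penalties to the constraint. Dolgopolik [7] gave a common analysis of many penalty methods. Andreani, Martínez, Ramos and Silva [1] found the weakest qualification under which approximate KKT points are KKT points. On the negative side, Zhang, Chen, Xu and Zhang [16] proved a finite-horizon impossibility result for zero-respecting methods in simple bilevel optimization.

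We answer both questions for every family of well-posed couplings (Definition 3.1). The competing methods may read the data with any finite accuracy and use unlimited computation. Theorem 4.2 shows that the following properties of a family are equivalent.

- Some method keeps its iterates bounded and has a solution as a cluster point, on all solvable smooth convex programs with one additional free variable.
- The family has a *multiplier modulus* (Definition 3.4).
- The augmented Lagrange method, with increasing penalties chosen from the same information about $g$ and independently of $F$, converges on all solvable monotone problems, with any number of free variables.

Thus the multiplier modulus is the weakest qualification under which any such method exists, and the augmented Lagrange method is universal in this sense. For Borel families and information, neither coercive objectives nor randomization allows convergence under a weaker qualification. To our knowledge these statements are new even for ordinary convex inequalities. They concern convergence only, and we claim no complexity bound. Theorem 5.4 shows that, without well-posedness, even nested limits of iterates cannot solve all solvable problems.

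The use of symmetry is Antipin's. The sufficiency proof adapts the summability idea of [4] to multiplier updates. Baire's theorem as an obstruction to convergent methods goes back at least to Vinokurov [14], and nested limits of algorithms are studied in [5]. The main new step derives a constraint qualification, and then penalty parameters, from an arbitrary successful method.

Section 2 fixes the assumptions and the notion of a method. Section 3 transforms the problem and introduces the qualification. Section 4 proves the convergence and universality theorems. Section 5 contains examples, and Section 6 concludes.

## 2 Preliminaries

We write $\Pi_S$ and $N_S$ for the projection onto and the normal cone of a closed convex set $S$. Since $\mathcal K$ is self-dual,

$$\langle\Pi_{\mathcal K}z,z-\Pi_{\mathcal K}z\rangle=0,\qquad
\|\Pi_{\mathcal K}z\|=\max\{\langle p,z\rangle:p\in\mathcal K,\ \|p\|\le1\},\tag{2.1}$$

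and $\frac12\|\Pi_{\mathcal K}z\|^2$ has gradient $\Pi_{\mathcal K}z$. A map $\psi$ is *$\mathcal K$-convex* if $\langle p,\psi\rangle$ is convex for each $p\in\mathcal K$. The transposed Jacobian is denoted by $\nabla\psi$.

**Definition 2.1.** A $C^1$ coupling $g$ is *admissible* if $g(x,y)=g(y,x)$, the maps $g(x,\cdot)$ and $h_g(x):=g(x,x)$ are $\mathcal K$-convex, and the set

$$D_g=\{x\in\Omega:-h_g(x)\in\mathcal K\}=\{x:x\in C(x)\}$$

is nonempty.

The violation $\delta_g(x)=\|\Pi_{\mathcal K}h_g(x)\|$ is convex by (2.1), and its zero set in $\Omega$ is $D_g$. We omit the subscript when $g$ is fixed. Symmetry gives Antipin's identity

$$\nabla_yg(x,x)=\tfrac12\nabla h(x).\tag{2.2}$$

A constraint may involve only some variables of a model. The problem with *$l$ free variables* is obtained by replacing $\Omega$ with $\Omega\times\mathbb R^l$. The coupling ignores the new coordinates, while $F$ acts on $\mathbb R^{n+l}$.

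Let $\mathcal G$ be a family of admissible couplings with common $\Omega$ and $\mathcal K$. The available information is a sequence of functions $\lambda_i:\mathcal G\to\mathbb R$, called *probes*. We require only that they include the components of $g$ at all rational points. They may also include derivatives, exact sign tests or solutions of auxiliary problems. We give $\mathcal G$ the metric

$$d(g,g')=\sum_{i\ge1}2^{-i}\min\{1,|\lambda_i(g)-\lambda_i(g')|\}.$$

The probes of $F$ are its components, and their derivatives when these exist, at rational points.

**Definition 2.2.** A *table* for a problem lists, for every probe and every integer $r\ge0$, a multiple of $2^{-r}$ at distance at most $2^{-r}$ from the value of the probe. A *method* is any rule that reads entries adaptively and produces each iterate after finitely many readings. A guarantee for a method must hold for every table. A *randomized method* also depends measurably on a random seed.

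**Lemma 2.3.** *(i) If $g_i\to g$ in $\mathcal G$, then $h_{g_i}$, $\nabla h_{g_i}$ and $\delta_{g_i}$ converge locally uniformly to $h_g$, $\nabla h_g$ and $\delta_g$.*

*(ii) If $F_i$ and $F$ are continuous and monotone and $F_i\to F$ at rational points, then $F_i\to F$ at every point.*

*Proof.* For (i), apply [12, Theorems 10.8 and 25.7] to the convex functions $\langle p,h_{g_i}\rangle$, with $p$ in a basis of $\mathbb R^m$ contained in $\mathcal K$.

For (ii), use $\langle F_i(x),z-x\rangle\le\langle F_i(z),z-x\rangle$. Taking for $z$ the vertices of a rational simplex with $x$ in its interior shows that $F_i(x)$ is bounded. Any cluster value $w$ satisfies $\langle F(z)-w,z-x\rangle\ge0$ for all rational $z$, hence for all $z$. Letting $z\to x$ along rays gives $w=F(x)$. □

Our constructions use the function

$$\theta(t)=\int_0^te^{-1/s}\,ds\quad(t>0),\qquad\theta(t)=0\quad(t\le0).$$

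It is convex and $C^\infty$, with $0\le\theta'<1$, and each derivative of positive order is bounded.

An $F_\sigma$ set is a countable union of closed sets. The following facts are needed only for Theorem 4.2(d) and Theorem 5.4.

**Lemma 2.4** ([10, 21.22, 24.14 and 18.17]).

*(i) (Kechris–Louveau–Woodin) Let $A,B$ be disjoint Borel subsets of a Polish space. If no $F_\sigma$ set contains $A$ and misses $B$, then $A\cup B$ contains a Cantor set $Z$ such that $Z\cap B$ is countable and dense in $Z$.*

*(ii) (Baire) A pointwise limit of continuous real functions on a Cantor set has a point of continuity.*

*(iii) Let $\mathcal N=\mathbb N^{\mathbb N}$. There is a closed set $P\subseteq\mathcal N\times\mathcal N$ whose sections $P_a$ are all nonempty, such that no Borel function $b$ satisfies $b(a)\in P_a$ for all $a$.*

## 3 Transformations of the SOCCCVI Problem

**Definition 3.1.** An admissible coupling is *well posed* if (1.1) has exactly one solution for every strongly monotone affine $F$.

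**Proposition 3.2.** *An admissible coupling is well posed if and only if $N_{C(x)}(x)=N_D(x)$ for all $x\in D$. In that case (1.1) is equivalent to*

$$x^*\in D,\qquad\langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in D.\tag{3.1}$$

*With free variables, the same holds with $D\times\mathbb R^l$ in place of $D$.*

*Proof.* Equality of the cones gives (3.1), with or without free variables. Problem (3.1) has a unique solution when $F$ is strongly monotone [8].

Conversely, let $g$ be well posed. Suppose that $x,y\in D$, $v\in N_{C(x)}(x)$ and $\langle v,w\rangle>0$, where $w=y-x$. The matrix

$$M=I-\frac{ww^\top}{\|w\|^2}+\frac{vv^\top}{\langle v,w\rangle}$$

is positive definite and $Mw=v$. Both $x$ and $y$ then solve (1.1) for $F(z)=M(z-y)$, a contradiction. Hence $N_{C(x)}(x)\subseteq N_D(x)$ on $D$.

Now let $v\in N_D(x)$, and let $\bar x$ solve (1.1) for $F(z)=z-x-v$. The inclusion just proved gives $\bar x=\Pi_D(x+v)=x$. Therefore $v\in N_{C(x)}(x)$. □

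**Remark 3.3.** Let $-h(y)\in\mathcal K$ be any $C^1$, $\mathcal K$-convex constraint that is feasible in $\Omega$. Its *midpoint coupling* $g(x,y)=h((x+y)/2)$ is well posed. Indeed, $D\subseteq C(x)\subseteq2D-x$ for $x\in D$, so the normal cones at $x$ agree. Thus ordinary convex constraints are included, however degenerate they are.

**Definition 3.4.** A *multiplier modulus* for $\mathcal G$ is a function $\omega:\mathcal G\times[0,\infty)\to[0,1]$ with the following properties.

- (M1) $\omega(g,\cdot)$ is nondecreasing, and $\omega(g,t)\to0$ as $t\downarrow0$.
- (M2) $\omega(\cdot,t)$ is continuous for each $t$.
- (M3) For every $g\in\mathcal G$, $x\in D_g$ and $v\in N_{D_g}(x)$, there is $L\ge0$ such that

$$\langle v,y-x\rangle\le L\,\omega(g,\delta_g(y)),\qquad\forall y\in\Omega,\ \|y-x\|\le1.\tag{3.2}$$

The constant $L$ may depend arbitrarily on $(g,x,v)$. For $\omega(g,t)=\min\{t,1\}$, condition (M3) says that $\delta_g$ is an exact penalty for each normal vector, which is equivalent to the existence of Lagrange multipliers. A single coupling always has a modulus, by the next lemma. The restriction on a family therefore lies in (M2).

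To connect this condition with methods, put

$$X=\{(g,x,v):g\in\mathcal G,\ x\in D_g,\ \|v\|\le1\},\qquad
\gamma(g,x,v)=\|v\|^2-\operatorname{dist}(x+v,D_g)^2.$$

By Lemma 2.3, if $g_i\to g$, then every limit of points $y_i\in D_{g_i}$ lies in $D_g$. Hence $X$ is closed in $\mathcal G\times\mathbb R^{2n}$, and $\gamma:X\to[0,1]$ is upper semicontinuous. Its zero set is

$$A=\{(g,x,v)\in X:v\in N_{D_g}(x)\}.$$

**Lemma 3.5.** *If $A$ is an $F_\sigma$ subset of $X$, then $\mathcal G$ has a multiplier modulus.*

*Proof.* Write $A=\bigcup_{j\ge1}A_j$, where $A_j$ is closed and $x$ is bounded on $A_j$. Let $\mu_j(g,t)\in[0,1]$ be the supremum of $0$ and all numbers $\langle v,y-x\rangle$ with

$$(g,x,v)\in A_j,\qquad y\in\Omega,\qquad\|y-x\|\le1,\qquad\delta_g(y)\le t.$$

If $g_i\to g$ and $t_i\to0$, then $\mu_j(g_i,t_i)\to0$. Otherwise a subsequence of near-maximizers would converge to some $(x,v,y)$ with $(g,x,v)\in A_j$, $y\in D_g$ and $\langle v,y-x\rangle>0$. This contradicts $v\in N_{D_g}(x)$.

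The function $\mu=\sum_j2^{-j}\mu_j$ has the same limit property. Set $\omega(g,0)=0$ and

$$\omega(g,t)=\sup_{g'\in\mathcal G}\{\mu(g',t)-d(g,g')/t\},\qquad t>0.$$

Then $\mu\le\omega\le1$. The function $\omega$ is nondecreasing in $t$ and $1/t$-Lipschitz in $g$. Moreover,

$$\omega(g,t)\le\sup\{\mu(g',t):d(g,g')\le t\}\to0\qquad(t\downarrow0).$$

For $(g,x,v)\in A_j$, inequality (3.2) holds with $L=2^j$. Scaling gives it for all normal vectors. □

The last transformation makes the free variable of a convex program record the value of $\gamma$.

**Lemma 3.6.** *Let $\phi(s,u)$ be convex and $C^\infty$ on $\mathbb R^2$, with $\partial_s\phi>0$ for $s\ge-1$. For $q=(g,x,v)\in X$ with $g$ well posed, define*

$$f_q(y,u)=\phi(\|y-x-v\|^2-\|v\|^2,\ u).$$

*Then $f_q$ is convex. The problem with coupling $g$, free variable $u$ and operator $\nabla f_q$ has the solution set*

$$\{\Pi_{D_g}(x+v)\}\times\operatorname{argmin}\phi(-\gamma(q),\cdot).$$

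*Every probe of this problem is continuous in $q$.*

*Proof.* The first argument of $\phi$ is convex in $y$ and at least $-1$, so $f_q$ is convex. By Proposition 3.2, the solutions are the minimizers of $f_q$ on $D_g\times\mathbb R$. For each $u$, the unique minimizing $y$ is $\Pi_{D_g}(x+v)$, where the first argument equals $-\gamma(q)$. The last assertion follows from the definition of $d$ and the smoothness of $\phi$. □

## 4 The Augmented Lagrange Method

Fix $\alpha>0$, $x^0\in\Omega$, $p^0\in\mathcal K$ and penalties $\rho_k>0$. The method is

$$\begin{aligned}
x^{k+1}&\in\operatorname*{argmin}_{y\in\Omega}\Big\{\tfrac12\|y-x^k\|^2+\alpha\mathcal M_{\rho_k}(x^{k+1},y,p^k)\Big\},\\
p^{k+1}&=\Pi_{\mathcal K}\big(p^k+\rho_kh(x^{k+1})\big),
\end{aligned}\tag{4.1}$$

where

$$\mathcal M_\rho(x,y,p)=\langle F(x),y-x\rangle+\frac{\|\Pi_{\mathcal K}(p+\rho g(x,y))\|^2-\|p\|^2}{2\rho}.$$

The scheme of [15] is the case $\rho_k=\alpha$. We keep $\alpha$ fixed and let $\rho_k$ increase.

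The function minimized in (4.1) is convex. By (2.2), the first line is the variational inequality on $\Omega$ for

$$G_k(x)=x-x^k+\alpha F(x)+\tfrac\alpha2\nabla h(x)\Pi_{\mathcal K}(p^k+\rho_kh(x)).\tag{4.2}$$

The last term is the gradient of the convex function $\frac{\alpha}{4\rho_k}\|\Pi_{\mathcal K}(p^k+\rho_kh(x))\|^2$. Thus $G_k$ is strongly monotone with constant $1$, and $x^{k+1}$ exists and is unique.

**Theorem 4.1.** *Let $g$ be well posed, and let $\omega(\cdot)=\omega(g,\cdot)$ satisfy (M1) and (M3). Suppose that*

$$\rho_k\ge2\rho_{k-1}\quad(k\ge1),\qquad\sum_{k\ge1}k\,\omega(k/\sqrt{\rho_k})<\infty.\tag{4.3}$$

*If $F$ is continuous and monotone and (1.1) is solvable, then $x^k$ converges to a solution. The same holds with any number of free variables.*

*Proof.* Normal vectors to $D\times\mathbb R^l$ vanish in the free coordinates. Hence (M3) is inherited, and we keep the notation of the case $l=0$.

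For $k\ge1$, put $e_k=\|p^k\|^2/\rho_{k-1}$ and $b_k=2e_{k+1}+e_k$. By (2.1) and $\rho_k\ge2\rho_{k-1}$,

$$\langle p^{k+1},h(x^{k+1})\rangle=\frac{\langle p^{k+1},p^{k+1}-p^k\rangle}{\rho_k}
\ge\frac{e_{k+1}}2-\frac{e_k}4=\frac{e_{k+1}-e_k}3+\frac{b_k}{12}.\tag{4.4}$$

Nonexpansiveness of the projection gives $\rho_k\delta(x^{k+1})\le\|p^{k+1}\|+\|p^k\|$, so

$$\rho_k\delta(x^{k+1})^2\le b_k.\tag{4.5}$$

Let $y\in D$. Since $\langle p^{k+1},h\rangle$ is convex and nonpositive at $y$,

$$\langle\nabla h(x^{k+1})p^{k+1},y-x^{k+1}\rangle\le-\langle p^{k+1},h(x^{k+1})\rangle.$$

Insert this and (4.4) into $2\langle G_k(x^{k+1}),y-x^{k+1}\rangle\ge0$. With $V_k(y)=\|x^k-y\|^2+\alpha e_k/3$, we obtain

$$V_{k+1}(y)+\|x^{k+1}-x^k\|^2+\frac{\alpha b_k}{12}\le V_k(y)+2\alpha\langle F(x^{k+1}),y-x^{k+1}\rangle.\tag{4.6}$$

Take any solution $x^*$, and put $v=-F(x^*)\in N_D(x^*)$ and $V_k=V_k(x^*)$. By monotonicity, the last inner product in (4.6), at $y=x^*$, is at most $\langle v,x^{k+1}-x^*\rangle$. Hence

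$$V_{k+1}\le V_k+2\alpha\|v\|\sqrt{V_{k+1}},$$

which gives $\sqrt{V_{k+1}}\le\sqrt{V_k}+2\alpha\|v\|$. So there is $R\ge1$ with $\|x^{k+1}-x^*\|\le Rk$ for all $k\ge1$.

Suppose first that $\delta(x^{k+1})\le k/\sqrt{\rho_k}$. Apply (3.2) at $x^*$ to the point $x^*+(x^{k+1}-x^*)/(Rk)$. Its violation is at most $\delta(x^{k+1})$ by convexity, so

$$\langle v,x^{k+1}-x^*\rangle\le RLk\,\omega(k/\sqrt{\rho_k}).$$

In the other case, (4.5) gives $b_k\ge k^2$. For $k\ge48R\|v\|$, this implies

$$\langle v,x^{k+1}-x^*\rangle\le Rk\|v\|\le b_k/48.$$

Thus, for all large $k$,

$$V_{k+1}+\|x^{k+1}-x^k\|^2+\frac{\alpha b_k}{24}\le V_k+2\alpha RLk\,\omega(k/\sqrt{\rho_k}).$$

By (4.3), $V_k$ converges, $x^{k+1}-x^k\to0$ and $b_k\to0$. In particular, $x^k$ is bounded, $e_k\to0$, and $\delta(x^k)\to0$ by (4.5).

Let $\bar x$ be a cluster point, so that $\bar x\in D$. For each $y\in D$ we have $V_{k+1}(y)-V_k(y)\to0$, and (4.6) yields $\langle F(\bar x),y-\bar x\rangle\ge0$. Hence $\bar x$ is a solution. Taking $x^*=\bar x$ above shows that $V_k(\bar x)$ converges. It has a subsequence tending to zero, so $x^k\to\bar x$. □

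We now prove the main result. By a *smooth convex program over $\mathcal G$* we mean a problem with $g\in\mathcal G$, one free variable, and $F=\nabla f$ for a convex $C^\infty$ function $f$.

**Theorem 4.2.** *Let $\mathcal G$ be any family of well-posed couplings, with any probes as in Section 2. The following statements are equivalent.*

*(a) Some method produces, on every solvable smooth convex program over $\mathcal G$, a bounded sequence with at least one solution among its cluster points.*

*(b) $\mathcal G$ has a multiplier modulus.*

*(c) There are continuous functions $\bar\rho_k:\mathcal G\to(0,\infty)$ such that the sequence $x^k$ of (4.1) converges to a solution whenever one exists and*

$$\rho_k\ge\max\{\bar\rho_k(g),2\rho_{k-1}\}\qquad(k\ge1).$$

*This holds for all $g\in\mathcal G$, all numbers of free variables, all continuous monotone $F$, all $\alpha>0$ and all starting points.*

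*If $\mathcal G$ is a Borel subset of $C^1(\mathbb R^{2n},\mathbb R^m)$ and the probes are Borel, these statements are also equivalent to the following one.*

*(d) Some randomized method converges almost surely to a solution on every smooth convex program over $\mathcal G$ with coercive objective.*

*Proof.* **(b) implies (c).** Define

$$\tau_k(g)=\sum_{i\ge1}2^{-i-1}\max\{0,\ 2^{-k}-\omega(g,2^{-i})\}.$$

This function is positive by (M1) and continuous by (M2). If $i$ is the first index with a nonzero term, then $\tau_k(g)\le2^{-i}$. Hence $\omega(g,\tau_k(g))\le2^{-k}$. With $\bar\rho_k=k^2/\tau_k^2$, the penalties in (c) satisfy (4.3), and Theorem 4.1 applies.

**(c) implies (a) and (d).** We must implement (4.1) from a table. Fix $\alpha$ and the starting point, and take $\rho_0=1$ and $\rho_k=\max\{\bar\rho_k(g),2\rho_{k-1}\}$.

If $z,z'$ solve variational inequalities on the same set for operators $G,G'$ that are strongly monotone with constant $1$, then $\|z-z'\|\le\|G'(z)-G(z)\|$. By (4.2), Lemma 2.3 and induction, each $(x^k,p^k)$ therefore depends continuously on the probes of the problem.

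Read the table until the exact $k$th primal iterates of all problems consistent with the readings form a set of diameter at most $1/k$. By continuity this happens after finitely many readings. Output any point of that set. These outputs converge to the same solution as $x^k$.

**(a) implies (b).** Put

$$\nu(s,u)=\sqrt{s^2+u^2}-u,\qquad\phi(s,u)=5s+s^4+\theta(\nu(s,u)-s^4).$$

The map $(a,b)\mapsto a+\theta(b-a)$ is convex and nondecreasing in each variable, so $\phi$ is convex. It is also $C^\infty$. Near the origin, with $r=\|(s,u)\|$, each derivative of $\nu$ grows at most like a power of $1/r$. Since $\nu-s^4\le2r$, each $\theta^{(i)}(\nu-s^4)$ vanishes faster than every power of $r$. Finally, $|\partial_s\nu|\le1$ gives $\partial_s\phi\ge1$ for $s\ge-1$. Thus Lemma 3.6 applies.

For $0\le\gamma\le1$, the minimizers of $\phi(-\gamma,\cdot)$ are the $u$ with $\nu(-\gamma,u)\le\gamma^4$. Explicitly,

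$$\operatorname{argmin}\phi(-\gamma,\cdot)=
\begin{cases}[0,\infty),&\gamma=0,\\ [(\gamma^{-2}-\gamma^4)/2,\ \infty),&0<\gamma\le1.\end{cases}\tag{4.7}$$

In particular, the program associated with each $q\in X$ is solvable.

Run the method of (a) on these programs, and let $u^k$ be the free coordinate of its iterates. Let $E_j$ be the set of $q\in X$ that have a table for which $u^k\le j$ for all $k$. Boundedness gives $X=\bigcup_{j\ge1}E_j$.

Each $E_j$ is closed. Indeed, let $q_i\in E_j$ converge to $q$, and choose a witnessing table for each $q_i$. The probes are continuous, so each entry takes only finitely many values along this sequence. Along a diagonal subsequence, every entry is eventually constant. The limiting entries form a table for $q$. Each iterate for this table uses finitely many entries, so it equals the corresponding iterate for some $q_i$. Hence $q\in E_j$.

For $q\in E_j$, some cluster point is a solution with $u\le j$. By (4.7), either $\gamma(q)=0$ or $\gamma(q)\ge(2j+1)^{-1/2}$. Consequently,

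$$A=\bigcup_{j\ge1}\Big(E_j\cap\{\gamma<(2j+1)^{-1/2}\}\Big).$$

The second set in each intersection is open, because $\gamma$ is upper semicontinuous. Open subsets of a metric space are $F_\sigma$. Therefore $A$ is $F_\sigma$, and Lemma 3.5 gives (b).

**(d) implies (b), under the Borel assumptions.** The probes define an injective Borel map into $\mathbb R^{\mathbb N}$. Its image is Borel [10, 15.1] and homeomorphic to $(\mathcal G,d)$. So $A$ and $B=X\setminus A$ may be regarded as Borel subsets of a Polish space.

Suppose that (b) fails. By Lemmas 3.5 and 2.4(i), there is a Cantor set $Z\subseteq X$ on which $\{\gamma>0\}$ is countable and dense. For each $\varepsilon>0$, the set $Z\cap\{\gamma\ge\varepsilon\}$ is closed and countable, hence nowhere dense in $Z$. Every nonempty open subset of $Z$ thus contains points with $0<\gamma<\varepsilon$.

Choose $q_{2i-1}$ and $q_{2i}$ in the $i$th member of a countable base of $Z$, in such a way that the numbers $\gamma_j=\gamma(q_j)$ satisfy $0<\gamma_{j+1}\le\gamma_j/4$. Both the odd and the even terms are dense in $Z$. Choose $\varepsilon_j>0$ with

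$$\sum_j\varepsilon_j\le\tfrac12,\qquad\sum_{i>j}\varepsilon_i<\varepsilon_j\theta'(\gamma_j/4),$$

and now set

$$\phi(s,u)=s+\theta(u^2-1)+\sum_{i\ge1}\varepsilon_i\,\theta\Big(-s-\frac{\gamma_i}4\big(2+(-1)^iu\big)\Big).$$

This function is convex and $C^\infty$, with $\partial_s\phi\ge\frac12$. Since $\phi\ge s+\theta(u^2-1)$, the objectives $f_q$ of Lemma 3.6 are coercive.

At $s=-\gamma_j$ and $|u|\le1$, the terms with $i<j$ have nonpositive arguments, and the $j$th argument is at least $\gamma_j/4$. Hence

$$(-1)^j\partial_u\phi(-\gamma_j,u)\le-\frac{\gamma_j}4\Big(\varepsilon_j\theta'(\gamma_j/4)-\sum_{i>j}\varepsilon_i\Big)<0.$$

By convexity, every solution of the program for $q_j$ has $(-1)^ju>1$.

The set $Z$ has finite partitions into clopen sets of arbitrarily small diameter. We can therefore choose tables for all $q\in Z$ so that every entry is locally constant in $q$. Run the method of (d) on these tables, and put

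$$U_k(q)=\mathbb E\big[\Pi_{[-1,1]}(u^k)\big].$$

Fix $q$. For almost every seed, $u^k$ depends on finitely many entries, so it is constant near $q$. Dominated convergence shows that $U_k$ is continuous. It also shows that $U_k$ converges pointwise to a function $U$ with $U(q_j)=(-1)^j$. This function is discontinuous everywhere on $Z$, contradicting Lemma 2.4(ii). □

No regularity of the family is needed for the equivalence of (a), (b) and (c). Given any method, we may therefore take for $\mathcal G$ the set of all well-posed couplings for which it has the guarantee in (a). One penalty rule then makes (4.1) converge on every solvable monotone problem with a coupling in that set.

**Corollary 4.3.** *If the conditions of Theorem 4.2 hold and $\mathcal G$ is a countable union of compact sets, then $\omega$ and $\bar\rho_k$ can be chosen independently of $g$.*

*Proof.* Write $\mathcal G=\bigcup_{j\ge1}\mathcal G_j$ with $\mathcal G_j$ nonempty and compact, and put

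$$\bar\omega(t)=\sum_j2^{-j}\max_{g\in\mathcal G_j}\omega(g,t).$$

Dini's theorem gives (M1). Since $\omega(g,\cdot)\le2^j\bar\omega$ on $\mathcal G_j$, (M3) holds as well. The functions $\bar\rho_k$ constructed from $\bar\omega$ are constant. □

## 5 Examples

**Example 5.1.** Let $\Omega$ be semialgebraic, and let $g$ be well posed with $h$ real analytic. For $x\in D$, the Łojasiewicz inequality [6, Theorem 6.4] gives $c,\beta>0$ such that

$$\operatorname{dist}(y,D)\le c\,\delta(y)^\beta\qquad(y\in\Omega,\ \|y-x\|\le1).$$

For $v\in N_D(x)$ we have $\langle v,y-x\rangle\le\|v\|\operatorname{dist}(y,D)$. Hence

$$\omega(t)=(1+\max\{0,\log(1/t)\})^{-3},\qquad\omega(0)=0,$$

is a modulus for all these couplings. Every sequence with $\rho_k\ge2\rho_{k-1}$ satisfies (4.3).

**Example 5.2.** The qualification can fail, and it depends on the available information. Let $\Omega=\mathbb R$ and $\mathcal K=\mathbb R_+$. Consider the midpoint couplings of

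$$h(x)=\sum_{j\ge1}\varepsilon_j\theta(x-1/j),\qquad0\le\varepsilon_j\le2^{-j}.$$

With the values and all derivatives at rational points as probes, this family is compact. If it had a modulus, Corollary 4.3 would give one independent of $g$. Choose all $\varepsilon_j>0$ so small that $\omega(\sum_{i>j}\varepsilon_i)\le j^{-2}$. Then $D=(-\infty,0]$ and $\delta(1/j)\le\sum_{i>j}\varepsilon_i$. Inequality (3.2) with $x=0$, $v=1$ and $y=1/j$ gives $j\le L$ for every $j$, which is impossible. So (a)–(d) all fail.

Now add the indicators of the conditions $z\in D_g$, for rational $z$, as probes. If $g_i\to g$, each rational point of $D_g$ eventually belongs to $D_{g_i}$. Such points are dense in $D_g$, so $A$ is closed, and (a)–(c) hold. The same argument applies to all well-posed couplings for which $D_g$ has interior points. Exact feasibility tests are needed only to choose the penalties.

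**Example 5.3.** This is a shift of the Jordan product coupling used in [15]. Let $\Omega=\mathbb R^3$, $\mathcal K=\mathcal K^3$ and

$$g(x,y)=x\circ y-c,\qquad c=(\tfrac12,\tfrac12,0),\qquad F\equiv(0,0,1),$$

where $x\circ y=(x^\top y;\,x_1\bar y+y_1\bar x)$. Jordan squares lie in $\mathcal K^3$, so $h$ is $\mathcal K$-convex and $g$ is admissible.

Pairing $c-x\circ x\in\mathcal K^3$ with $(1,-1,0)$ gives $(x_1-x_2)^2+x_3^2\le0$. Hence $D=\{tc:|t|\le1\}$. Direct calculation gives

$$C(tc)=\{y:t(y_1+y_2)\le1,\ ty_3=0\}.$$

The solutions of (1.1) are therefore the points $tc$ with $0<|t|\le1$.

Let $S=\operatorname{diag}(-1,-1,1)$ and $T=\operatorname{diag}(1,1,-1)$. Then $h(Sx)=Th(x)$, $T\mathcal K=\mathcal K$ and $SF=F$. Start (4.1) from $x^0=p^0=0$. Uniqueness of each step gives $Sx^k=x^k$ and $Tp^k=p^k$ by induction. The iterates stay on the third coordinate axis, which contains no solution. Thus (4.1) fails for every choice of $\alpha$ and $\rho_k$, including that of [15].

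The coupling in Example 5.3 is not well posed. For such couplings the obstruction can be much stronger.

**Theorem 5.4.** *Let $\Omega=\mathbb R^3$, $\mathcal K=\mathbb R_+$ and $F\equiv(0,0,-1)$. There is a Borel map $a\mapsto g_a$ from $\mathcal N$ to $C^\infty(\mathbb R^6)$ such that every $g_a$ is admissible, all sets $D_{g_a}$ equal one compact disc, and every problem (1.1) is solvable, but no Borel function of $a$ selects a solution for all $a$.*

*Proof.* Take $P$ from Lemma 2.4(iii). Identify the second copy of $\mathcal N$ with the points of irrational parameter on an arc of the unit circle $\mathbb S$. Then $P=\bigcap_{j\ge1}W_j$ with $W_j$ open in $\mathcal N\times\mathbb S$, and $P_a\ne\mathbb S$ for all $a$. Define the compact sets

$$Z_a=(\mathbb S\times\{0\})\cup\{(\zeta,1/j):j\ge1,\ \zeta\in\mathbb S,\ (a,\zeta)\notin W_j\},\qquad H_a=\operatorname{conv}Z_a.$$

The map $a\mapsto Z_a$ has closed graph and uniformly bounded values. So the support function $\sigma_a(w)$ of $H_a$ is upper semicontinuous in $a$. For a dense sequence of unit vectors $w_i$, put

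$$\psi_a(z)=\sum_{i\ge1}2^{-i}\theta\big(\langle w_i,z\rangle-\sigma_a(w_i)\big).$$

This function is nonnegative, convex and $C^\infty$, with zero set $H_a$. As an element of $C^\infty$, it depends continuously on the uniformly bounded sequence $(\sigma_a(w_i))_i$ in the product topology. Hence it is Borel in $a$. Set

$$g_a\big((\zeta,u),(\zeta',u')\big)=uu'+\|\zeta-\zeta'\|^2+\psi_a(\zeta,u')+\psi_a(\zeta',u).$$

This coupling is symmetric and convex in $(\zeta',u')$. Its diagonal $u^2+2\psi_a(\zeta,u)$ is convex, and $D_{g_a}=\{(\zeta,0):\|\zeta\|\le1\}$. At a point of this disc,

$$C(\zeta,0)=(\{\zeta\}\times\mathbb R)\cap H_a.$$

Thus $(\zeta,0)$ is a solution exactly when $H_a$ has no point of positive height over $\zeta$.

If $\zeta\in\mathbb S$, then $\zeta$ is extreme in the disc. Every point of $H_a$ over $\zeta$ is then a convex combination of points of $Z_a$ over $\zeta$. So $(\zeta,0)$ is a solution exactly when $\zeta\in P_a$.

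If $\|\zeta\|<1$, then $\zeta$ is a proper convex combination of a point of $\mathbb S\setminus P_a$ and another point of $\mathbb S$. So $H_a$ has positive height over $\zeta$.

The solution set is therefore $P_a\times\{0\}$, and Lemma 2.4(iii) finishes the proof. □

With Borel probes and tables obtained by rounding down, each iterate of a deterministic method is a Borel function of $a$. Pointwise limits preserve this property. Hence neither a limit of iterates nor any nested sequence of such limits solves all these problems. Since $D_{g_a}$ is constant, the set $A$ is closed, and the family has a multiplier modulus by Lemma 3.5. Well-posedness is therefore essential in Theorem 4.2.

## 6 Conclusions

For well-posed symmetric couplings, with a free variable allowed, a convergent finite-accuracy method for all solvable monotone problems exists exactly when the family of constraints has a multiplier modulus. In that case the augmented Lagrange method is such a method, once its penalties are chosen from the constraint alone. Without well-posedness, smoothness, symmetry, convexity and solvability do not even ensure a Borel choice of solutions. Our general penalty rule comes from an existence argument and grows at least geometrically. How the computational cost of the resulting method compares with that of other methods remains open.
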